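# A Short Proof of the Consistency of Maximum Entropy Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Noll's theorem on the almost sure $L^1$-consistency of maximum entropy deconvolution from smoothed noisy samples. The hypotheses are unchanged: the point-spread-function is bounded, the logarithm of the image lies in $H^3$ and in the range of the adjoint blur, and the smoothing is suitably balanced against the tolerance. The proof rests on one entropy inequality, derived from $\log s\le s-1$. It uses no convex duality, finite elements or weak compactness.

**Key words:** Deconvolution, maximum entropy, almost sure consistency, relative entropy, source condition.

## 1 Motivation

The task of image restoration is to undo blur and noise. We model an image as a *density* on $\Omega=[0,1]^2$, that is, a function $u\ge0$ with $\int_\Omega u=1$. The blur is described by a point-spread-function $q\in L^\infty(\mathbb R^2)$. If $q$ is given on a square only, we extend it by zero or periodically. The blur and its adjoint are

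$$(q*u)(x)=\int_\Omega q(x-y)\,u(y)\,dy,\qquad (q^+*w)(y)=\int_\Omega q(x-y)\,w(x)\,dx .$$

For $N=2,3,\dots$ put $h=1/(N-1)$ and $x_{ij}=(ih,jh)$. Let $Q_hu$ be the array of values $(q*u)(x_{ij})$, $0\le i,j\le N-1$. Euclidean norms $\|\cdot\|_2$ of arrays always refer to this index range. Given the true image $\bar u$, we write $\bar v=q*\bar u$ and $\bar v_h=Q_h\bar u$. The observations are

$$v_{ij}=\bar v(x_{ij})+e_{ij}.\tag{1.1}$$

For each $h$ the $e_{ij}$ are uncorrelated, with mean zero and variance $\sigma_e^2$. The dependence between different grids is arbitrary.

The data are first smoothed with a mask $k_h$ of finitely many weights $k_{rs}\ge0$ of sum one:

$$(\tilde v_h)_{ij}=(k_h*v_h)_{ij}=\sum_{rs}k_{rs}\,v_{i-r,j-s}.\tag{1.2}$$

As in the calculations of [9], every sample occurring in (1.2) is taken to obey (1.1). Other treatments of the boundary are discussed in Remark 2 of Section 4. For a tolerance $\epsilon_h>0$, the restored image $\bar u_h$ is the solution of

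$$(P)\qquad\begin{array}{ll}\text{minimize}&\mathcal I(u)=\displaystyle\int_\Omega u\log u\\[2mm] \text{subject to}&u\text{ a density},\quad\|Q_hu-\tilde v_h\|_2\le h^{-1}\epsilon_h .\end{array}$$

This is program $(P_2)$ of Noll [9, Section 5]. The main result of that paper, [9, Theorem 5.1], gives conditions under which $\|\bar u-\bar u_h\|_1\to0$ almost surely. Its proof passes through the dual program, estimates of Borwein and Lewis [3], and a uniform approximation of $\log\bar u$ obtained from higher order finite elements and the Bramble–Hilbert lemma.

We know of no other published proof, but two general methods come close. The first combines weak compactness of the level sets of $\mathcal I$ with its lower semicontinuity and its Kadec–Klee property (cf. [1, 3, 8]). To use it here, one would also have to pass to the limit in the sampled constraints. The second, due to Eggermont [7] and put in general form by Burger and Osher [4], uses the source condition $\log\bar u=q^+*w$ to bound the relative entropy by the residual, and then applies Pinsker's inequality (see [5, Section 3]). It needs the residual in $L^2(\Omega)$, whereas $(P)$ controls only its grid values. For $q$ merely bounded, the blurred densities need not be equicontinuous, so a further argument is required to pass from one to the other.

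Our proof avoids that passage. We round the integration variable in $q^+*w$ to the grid, call the result $g$, and compare *both* $\bar u_h$ and $\bar u$ with $e^g$. Integration against $g$ involves only the grid values of a blurred image. Hence $\bar u_h$ is, up to $\mathcal O(\epsilon_h)$, at least as close to $e^g$ in relative entropy as $\bar u$ is. The rounding error then has to be estimated only against the fixed function $\bar u$, and continuity of translation in $L^1$ suffices for this.

Several ingredients are borrowed. Approximating $\log\bar u$ by combinations of the constraint functions is the idea behind the error bounds in [2, 3, 9]. Lemma 2.1 combines classical inequalities for the Hellinger distance (cf. [10, Section 2.4]), and Corollary 2.2 follows an argument of Csiszár [6]. The splitting into bias and variance in Section 4 is that of [9]. We prove all that we need of these. Beyond basic integration theory, we quote only the Sobolev embedding $H^3(\Omega)\subset C^1(\Omega)$. Noll's theorem appears below as Theorem 4.1.

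## 2 Relative Entropy

For integrable $u,f\ge0$, with $f>0$ wherever $u>0$, let

$$D(u,f)=\int_\Omega\Big(u\log\frac uf-u+f\Big),$$

where the first term is read as $0$ at points with $u=0$.

**Lemma 2.1** *Let $u,u'$ be densities, and let $f\ge0$ be integrable and positive wherever $u+u'>0$. Then*

$$\|u-u'\|_1^2\le 8D(u,f)+8D(u',f).\tag{2.1}$$

**Proof.** For $a,b>0$, the inequality $\log s\le s-1$ at $s=\sqrt{b/a}$ gives $a\log(a/b)\ge2a-2\sqrt{ab}$. Hence $D(u,f)\ge\|\sqrt u-\sqrt f\|_2^2$, and likewise for $u'$. By the Cauchy–Schwarz and triangle inequalities,

$$\|u-u'\|_1\le\|\sqrt u+\sqrt{u'}\|_2\,\|\sqrt u-\sqrt{u'}\|_2\le2\Big(\sqrt{D(u,f)}+\sqrt{D(u',f)}\Big).$$

Squaring gives (2.1). □

The same inequality shows that the restored image is well defined.

**Corollary 2.2** *If $(P)$ has a feasible point of finite entropy, then it has a unique solution.*

**Proof.** The feasible set is convex and closed in $L^1$, and the infimum $m$ is finite because $u\log u\ge-1/e$. For feasible $u,u'$ of finite entropy, (2.1) with $f=(u+u')/2$ gives

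$$\tfrac18\|u-u'\|_1^2\le\mathcal I(u)+\mathcal I(u')-2\mathcal I(f)\le\mathcal I(u)+\mathcal I(u')-2m .$$

So there is at most one minimizer, and every minimizing sequence is Cauchy in $L^1$. Its limit is a minimizer by Fatou's lemma. □

## 3 Deterministic Estimates

In this section we bound the restoration error whenever the true image is feasible. The point-spread-function enters through the modulus

$$\omega(h)=\sup_{a\in[-h,h]^2}\int_{[-1,1]^2}|q(z+a)-q(z)|\,dz .$$

Since $q$ is locally integrable, continuity of translation gives $\omega(h)\to0$ as $h\to0$.

**Proposition 3.1** *Let $\bar u>0$ be a density with $\log\bar u=q^+*w$ for some $w\in L^2(\Omega)$, and put $M=\|q\|_\infty\|w\|_1$. If $\|\tilde v_h-\bar v_h\|_2\le h^{-1}\epsilon_h$, then $(P)$ has a unique solution $\bar u_h$, and*

$$\|\bar u-\bar u_h\|_1^2\le16\,\|w\|_2\,\big(\epsilon_h+e^M\omega(h)\big).\tag{3.1}$$

**Proof.** For $x\in\Omega$ let $[x]$ be the grid point obtained by rounding both coordinates down to multiples of $h$. Put $\ell=\log\bar u$ and

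$$g(y)=\int_\Omega q([x]-y)\,w(x)\,dx .$$

Then $|\ell|\le M$ and $|g|\le M$, and Fubini's theorem gives

$$\|g-\ell\|_1\le\int_\Omega|w(x)|\int_\Omega|q([x]-y)-q(x-y)|\,dy\,dx\le\|w\|_2\,\omega(h).$$

By the mean value theorem, the integrand $e^g-e^\ell-e^\ell(g-\ell)$ of $D(\bar u,e^g)$ equals $(e^\xi-e^\ell)(g-\ell)$ with $|\xi|\le M$. Therefore

$$D(\bar u,e^g)\le e^M\|w\|_2\,\omega(h).\tag{3.2}$$

By hypothesis $\bar u$ is feasible, so $\bar u_h$ exists and is unique by Corollary 2.2. It satisfies $\mathcal I(\bar u_h)\le\mathcal I(\bar u)$ and $h\|Q_h(\bar u-\bar u_h)\|_2\le2\epsilon_h$. Consequently

$$\begin{aligned}D(\bar u_h,e^g)-D(\bar u,e^g)&=\mathcal I(\bar u_h)-\mathcal I(\bar u)+\int_\Omega(\bar u-\bar u_h)\,g\\&\le\int_\Omega w(x)\,\big(q*(\bar u-\bar u_h)\big)([x])\,dx\\&\le\|w\|_2\;h\,\|Q_h(\bar u-\bar u_h)\|_2\;\le\;2\|w\|_2\,\epsilon_h .\end{aligned}\tag{3.3}$$

The second line uses Fubini's theorem. The third uses the Cauchy–Schwarz inequality and the fact that $[x]$ takes each of its values on a set of area at most $h^2$. Now apply Lemma 2.1 with $f=e^g$, and insert (3.3) and (3.2). □

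**Remark.** Suppose the constraint and the hypothesis on the data are stated in a $p$-norm, $1\le p\le\infty$, and that $w\in L^{p'}(\Omega)$ with $1/p+1/p'=1$. Hölder's inequality in (3.3) then gives (3.1) with $\|w\|_{p'}$ and $\epsilon_hh^{2/p-1}$ in place of $\|w\|_2$ and $\epsilon_h$. This proves the convergence assertion of [9, Corollary 4.2] without its Sobolev hypothesis.

## 4 Stochastic Convergence

It remains to show that, almost surely, the true image is feasible for all small $h$. Following [9], we measure the noise reduction and the width of the mask $k_h$ by

$$\rho_h=\Big(\sum_{rs}k_{rs}^2\Big)^{1/2},\qquad\theta_h=\sum_{rs}k_{rs}\sqrt{r^2+s^2}.$$

**Theorem 4.1** (Noll) *Let $q$ be bounded, and let the data be given by (1.1) and (1.2). Let $\bar u>0$ be a density such that $\log\bar u\in H^t(\Omega)$ for some $t\ge3$, and $\log\bar u=q^+*w$ for some $w\in L^2(\Omega)$. Assume that, along $h=1/(N-1)$,*

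$$(i)\ \ \sum_h\frac{\rho_h^2}{\epsilon_h^2}<\infty,\qquad(ii)\ \ \frac{h\theta_h}{\epsilon_h}\to0,\qquad(iii)\ \ \epsilon_h\to0 .$$

*Then, with probability one, $(P)$ has a unique solution $\bar u_h$ for all small $h$, and $\|\bar u-\bar u_h\|_1\to0$.*

**Proof.** By the Sobolev embedding, $\bar u$ is bounded and Lipschitz on $\Omega$. Extend it by zero. The symmetric difference of $\Omega$ and $\Omega-a$ has area at most $4|a|$. So for all $x,a\in\mathbb R^2$,

$$|\bar v(x+a)-\bar v(x)|\le\|q\|_\infty\int_{\mathbb R^2}|\bar u(y+a)-\bar u(y)|\,dy\le L|a|,$$

where $L=\|q\|_\infty\big(\operatorname{Lip}_\Omega\bar u+4\|\bar u\|_\infty\big)$.

Write $\tilde v_h-\bar v_h=b_h+\tilde e_h$, with bias $b_{ij}=\sum_{rs}k_{rs}\big(\bar v(x_{i-r,j-s})-\bar v(x_{ij})\big)$ and smoothed noise $\tilde e_{ij}=\sum_{rs}k_{rs}e_{i-r,j-s}$. Since $\bar v$ is $L$-Lipschitz and the noise is uncorrelated,

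$$|b_{ij}|\le Lh\theta_h,\qquad E(\tilde e_{ij}^{\,2})=\sigma_e^2\rho_h^2 .\tag{4.1}$$

Put $X_h=h\|\tilde e_h\|_2/\epsilon_h$. There are $N^2$ pixels and $hN\le2$, so

$$\frac{h\|\tilde v_h-\bar v_h\|_2}{\epsilon_h}\le2L\,\frac{h\theta_h}{\epsilon_h}+X_h,\qquad E(X_h^2)\le4\sigma_e^2\,\frac{\rho_h^2}{\epsilon_h^2}.\tag{4.2}$$

By (i), the sum $\sum_hX_h^2$ has finite expectation, and hence $X_h\to0$ almost surely. Together with (ii), this shows that almost surely $\|\tilde v_h-\bar v_h\|_2\le h^{-1}\epsilon_h$ for all small $h$. Proposition 3.1 applies to these $h$, and the right hand side of (3.1) tends to zero by (iii). □

We also recover [9, Corollary 5.2].

**Corollary 4.2** *If (i) is weakened to $\rho_h/\epsilon_h\to0$ and the other hypotheses of Theorem 4.1 are kept, then $\|\bar u-\bar u_h\|_1\to0$ in probability.*

**Proof.** By (4.2), $X_h\to0$ in mean square. Hence the hypothesis of Proposition 3.1, and with it (3.1), holds outside an event whose probability tends to zero. □

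**Remark 1.** The proof in [9] passes through the estimate $\|\bar u-\bar u_h\|_1^2=\mathcal O(h^{2t-4})+\mathcal O(\epsilon_h)$, which is not part of the theorem. It is derived by applying the Bramble–Hilbert lemma to $y\mapsto w(y)q(y-x)$, a step that calls for smoothness of this product beyond the stated hypotheses. We neither need nor claim that rate for every bounded $q$.

It does follow from (3.1) when $q$ is also locally of bounded variation, which covers smooth, box and pillbox blurs. In that case $\omega(h)=\mathcal O(h)$. Moreover $\theta_h\ge1-k_{00}\ge1-\rho_h\to1$, so (ii) gives $h=o(\epsilon_h)$. Under the hypotheses of Theorem 4.1 we thus obtain $\|\bar u-\bar u_h\|_1^2=\mathcal O(\epsilon_h)$ almost surely.

**Remark 2.** The meaning of indices outside the grid in (1.2) is not specified in [9]. In our proof it matters only through (4.1). Suppose the mask is supported in an $N\times N$ block containing the origin. If $q$ is $1$-periodic in both variables and indices are read modulo $N$, then (4.1) holds as it stands.

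For any bounded $q$, one may instead reflect the indices at the edges of the grid, so that only samples in $\Omega$ are used. Reflection does not increase distances, and each noise variable occurs at most four times in $\tilde e_{ij}$. So the bias bound is unchanged, $E(\tilde e_{ij}^{\,2})\le4\sigma_e^2\rho_h^2$, and the theorem follows as before.

Padding the data with zeros would make the statement false. Take $q\equiv1$, $\bar u\equiv1$, no noise, a centred box mask of width about $N^{3/4}$, and $\epsilon_h=N^{-1/5}$. Then (i)–(iii) hold, but the boundary strip makes $h\|Q_hu-\tilde v_h\|_2$ of order $N^{-1/8}$ for every density $u$. Hence $(P)$ is infeasible for large $N$.
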